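# Instance-Optimal Sequential Auditing of Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential auditor of González, Dulce Rubio, Ramdas and Ribero detects that a maximum mean discrepancy (MMD) exceeds a privacy threshold $\tau$ by $\Delta$ after $O(\Delta^{-2}\log(1/(\alpha\Delta^2)))$ rounds in expectation. We give a level-$\alpha$ test for the same problem with expected stopping time at most $(\sqrt L+142/\tau)^2/I$. Here $I$ is the Kullback–Leibler distance from the mechanism to the null, and $L=\log(1/\alpha)+\log\log(32/I)$. The bound holds for every normalized kernel, level and alternative, and involves no dimension. The coefficients of both terms of $L$ are optimal, and so is the order $\sqrt L/\tau$ of the remainder at small levels. A second test audits approximate, Rényi and $f$-differential privacy without the MMD relaxation, and satisfies a dimension-free oracle inequality with leading constant one.

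## 1 Introduction

A black-box privacy audit runs a mechanism on two neighboring datasets and looks for evidence that the output laws are too far apart. Each run may be expensive, so the quantity to minimize is the number of runs before a faulty mechanism is caught.

González, Dulce Rubio, Ramdas and Ribero [1] show that $(\varepsilon,\delta)$-differential privacy (DP) implies $\mathrm{MMD}\le\tau(\varepsilon,\delta)$, and they test this inequality by betting. Their main result, Theorem 3.3, gives Type I error at most $\alpha$ and, when $\Delta=\mathrm{MMD}-\tau>0$,
$$\mathbb E[T]=O\Big(\frac{\log(1/\Delta)}{\Delta}+\frac{\log(1/(\alpha\Delta^2))}{\Delta^2}\Big).\tag{1}$$
The general lower bound is $\log(1/\alpha)/I$, where $I$ is the KL distance to the null, and $I$ can be far larger than $\Delta^2$. Moreover, (1) says nothing about violations with $\mathrm{MMD}\le\tau$.

This paper makes three contributions.

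- **An instance-optimal bound for the MMD null** (Theorem 3.2). We replace (1) by $(\sqrt L+142/\tau)^2/I$. For fixed $\tau$ this is $(1+o(1))L/I$ as $L\to\infty$, uniformly over kernels, output spaces and alternatives.
- **An oracle inequality for the privacy claim itself** (Theorem 3.3). It implies a stronger form of (1), uniformly in $\tau$. With a Gaussian kernel, the test detects every violation of approximate, Rényi or $f$-DP on the given datasets.
- **Lower bounds** (Theorem 4.1). The coefficient of $\log\log(1/I)$ cannot be reduced, and the remainder terms of both theorems are necessary in the regimes stated there.

**Related work.** The test of [1] builds on Shekhar and Ramdas [2]. Kutta et al. [3] give a sequential auditor for $f$-DP. Merely replacing $\log(1/\Delta)$ by $\log\log(1/\Delta)$ is already possible with the confidence sequences of Manole and Ramdas [4], but this leaves the scale $\Delta^{-2}$ unchanged.

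The benchmarks $\log(1/\alpha)/I$ and $\log\log(1/I)/I$ go back to Wald and Farrell [5]; see [6] for general versions. First-order optimality at a fixed alternative is now understood in great generality [7, 8, 9], and we claim no novelty for such limits. The closest finite-sample results are the following two.

- Saha and Ramdas [10] test a total variation ball on $d$ letters. They attain the exact constant as $\alpha\to0$. Their bound near the null is $C(d+L)/I$, with $C$ depending on $d$ and on the null.
- Ramdas [11] attains the optimal growth rate for the null $P=Q$ on general spaces, using kernel logistic bets with regret $O(R\sqrt n)$ against functions of norm $R$.

To our knowledge, no earlier bound for the MMD null attains the exact constants uniformly over alternatives in infinite dimension, or identifies the worst-case second-order term.

We borrow several tools. Product bets for two streams come from Turner, Ly and Grünwald [12]. Lemma 3.1 is a kernel version of the duality of Honda and Takemura [13]; see also [14]. Deriving deviation inequalities from regret bounds follows [15, 16], and the logarithmic loss is known to bound its own gradients [17]. Our lower bounds use Farrell's argument and the paired perturbations of Paninski [18].

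## 2 Preliminaries

**Notation.** Let $K$ be a measurable kernel on a measurable space $\mathcal X$, with $K(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$. Write $Pf=\int f\,dP$, $\phi(x)=K(x,\cdot)$, $\mu_P=P\phi$ and $\mathrm{MMD}(P,Q)=\|\mu_P-\mu_Q\|$. For pairs $\nu=(P,Q)$ and $\nu'=(P',Q')$, set
$$\mu_\nu=(\mu_P,\mu_Q)\in\mathcal H^2,\qquad \mathrm{KL}(\nu\|\nu')=\mathrm{KL}(P\|P')+\mathrm{KL}(Q\|Q').$$
The space $\mathcal H^2$ carries the Hilbert sum norm. Under $\mathbb P_\nu$, the streams $X_t\sim P$ and $Y_t\sim Q$ are independent and i.i.d. The pair of empirical measures after $n$ rounds is $\hat\nu_n$.

**Definition 2.1.** A *claim* is a convex set $\mathcal C$ of pairs that contains every pair $(R,R)$. Put $\mathcal C_0=\mathcal C$ and, for $r>0$,
$$\mathcal C_r=\{\nu:\|\mu_\nu-\mu_{\nu'}\|\le r\text{ for some }\nu'\in\mathcal C\}.$$
For $r\ge0$, let $I_r(\nu)=\inf_{\nu'\in\mathcal C_r}\mathrm{KL}(\nu\|\nu')$.

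Comparison with $\bar\nu=(\frac{P+Q}2,\frac{P+Q}2)$ shows that $I_r\le\log4$, and that $I_r=0$ for $r\ge\sqrt2$. For $\alpha\in(0,1)$ we write
$$\Lambda=\log\frac1\alpha,\qquad \ell_n=\Lambda+\log\log(16n),\qquad L(I)=\Lambda+\log\log\frac{32}I.$$
Both $\ell_n$ and $L(I)$ exceed $1$.

**Definition 2.2.** A *level-$\alpha$ test* of a set of pairs is a stopping time $T$ with $\mathbb P_{\nu_0}(T<\infty)\le\alpha$ for every $\nu_0$ in the set.

We use two standard facts. Ville's inequality says that a nonnegative martingale started at $1$ ever reaches $1/\alpha$ with probability at most $\alpha$. Next, if $\mathbb E_\nu[T]<\infty$, the KL divergence between the laws of the stopped data under $\nu$ and $\nu_0$ is $\mathrm{KL}(\nu\|\nu_0)\mathbb E_\nu[T]$. By data processing, every level-$\alpha$ test of $\mathcal C_r$ therefore satisfies [6]
$$\mathbb E_\nu[T]\ge\Lambda/I_r(\nu).\tag{2}$$

## 3 Sequential Auditing

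### 3.1 Problem statement

Fix a mechanism and two neighboring datasets, with output laws $P$ and $Q$. We consider two kinds of null hypothesis.

*The MMD null.* If $\mathcal C$ consists of the pairs $(R,R)$, its member closest to $\nu$ in $\mathcal H^2$ is $\bar\nu$. Hence
$$\mathcal C_{\tau/\sqrt2}=\{(P,Q):\mathrm{MMD}(P,Q)\le\tau\}.$$
This is the null of [1]. Let $q=(1-\delta)/(1+e^\varepsilon)$. An $(\varepsilon,\delta)$-DP mechanism has $\mathrm{TV}(P,Q)\le1-2q$. If $0\le K\le1$, it satisfies the MMD null with $\tau=\sqrt2(1-2q)$ [1, Theorem 3.1].

*Exact privacy nulls.* A *divergence claim* is a set $\{(P,Q):D_f(P\|Q)\le c_f\text{ for all }f\in\mathcal F\}$, where the $D_f$ are $f$-divergences and $c_f\ge0$. Two hockey-stick constraints, one in each direction, give $(\varepsilon,\delta)$-DP. A family of them gives $f$-DP, and power divergences give Rényi DP.

### 3.2 An oracle bet

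A *bet* is a pair of nonnegative functions $a=c_1+g_1$ and $b=c_2+g_2$, specified by real numbers $c_1,c_2$ and by $g=(g_1,g_2)\in\mathcal H^2$. For $r>0$, let $\mathcal B_r$ be the set of bets satisfying
$$P'a+Q'b+r\|g\|\le2\qquad\text{for all }(P',Q')\in\mathcal C.\tag{3}$$
Equal point masses in (3) give $a+b\le2$ and $\|g\|\le2/r$. By Cauchy–Schwarz, $P'a+Q'b\le2$ on $\mathcal C_r$, so $a(X)b(Y)$ has mean at most one there. The log-wealth of the bet is
$$W_n=\sum_{t\le n}\log\big(a(X_t)b(Y_t)\big)\le n\log4.$$

**Lemma 3.1.** *For every $r>0$ and $\nu=(P,Q)$,*
$$I_r(\nu)=\max_{\mathcal B_r}\,(P\log a+Q\log b).$$
*Some maximizer has $\operatorname{Var}_\nu(W_1)\le4I_r(\nu)$.*

An auditor who knew $\nu$ could thus gain log-wealth at rate $I_r(\nu)$. The lemma also shows that $nI_r(\hat\nu_n)=\max_{\mathcal B_r}W_n$ is the log-wealth of the best bet in hindsight. This statistic is measurable, because $\mathcal B_r$ is separable and $e^{W_n}$ is continuous in the bet.

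### 3.3 Auditing the MMD null

Our main theorem bounds the price of choosing the bet in hindsight from this infinite-dimensional class.

**Theorem 3.2.** *Let $\mathcal C$ be a claim, let $0<r\le1$, and define*
$$T=\inf\Big\{n:\ nI_r(\hat\nu_n)\ge\big(\sqrt{\ell_n}+90/r\big)^2\Big\}.$$

1. *$T$ is a level-$\alpha$ test of $\mathcal C_r$.*
2. *For every $\nu$ with $I=I_r(\nu)>0$,*
$$\frac{\Lambda}{I}\le\mathbb E_\nu[T]\le\frac{\big(\sqrt{L(I)}+100/r\big)^2}{I}.$$

Taking $r=\tau/\sqrt2$ gives the bound in the abstract.

To compare with (1), suppose that $0\le K\le1$ and $\tau=\sqrt2(1-2q)$. Let $f^*$ be the unit-norm MMD witness of $\nu$, and toss a coin with heads probability $\frac12-(f^*(X)-f^*(Y))/\sqrt8\in[0,1]$. Its mean is at least $q$ under the null and equals $q-\Delta/\sqrt8$ under $\nu$. The binary divergence satisfies $\mathrm{kl}(p\|q)\ge(q-p)^2/(2q)$ for $p\le q$. Data processing then gives
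$$I\ge\frac{\Delta^2}{16q}\ge\frac{(1+e^\varepsilon)\Delta^2}{16}.$$
So passing from $\Delta^{-2}$ to $I^{-1}$ gains a factor of order at least $e^\varepsilon$ at every alternative.

The wealth growth rate $\Omega(\Delta^2)$ of [1] improves in the same way. Let $T_j$ be our test at level $e^{-j}$, and put $E_n=\sum_{j\ge1}\frac{e^j}{j(j+1)}\mathbf 1\{T_j\le n\}$. Under the null, $\mathbb E[\sup_nE_n]\le1$. Under $\nu$, the strong law for the oracle bet gives $\liminf n^{-1}\log E_n\ge I$ almost surely.

The proof of validity dominates the best bet by martingales built with online gradient ascent. The curvature of $\mathcal C_r$ pays for the distance between the best bet and the starting point. A grid of step sizes, coarser for smaller bets, covers both the bet size and the horizon at the cost of a single $\log\log n$.

### 3.4 Auditing the exact privacy null

To test $\mathcal C$ itself, we use all radii at once. Let $s_N=\sqrt{512/N}$ and $\beta_n=\ell_n+4\log\ell_n+11$.

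**Theorem 3.3.** *Let $\mathcal C$ be a claim, and define*
$$T'=\inf\{n:\ (n-N)\,I_{s_N}(\hat\nu_n)\ge\beta_n\text{ for some integer }1\le N<n\}.$$

1. *$T'$ is a level-$\alpha$ test of $\mathcal C$.*
2. *For every $\nu$ and every $s>0$ with $I_s(\nu)>0$, writing $L=L(I_s(\nu))$,*
$$\mathbb E_\nu[T']\le\frac{L+9\log L+53}{I_s(\nu)}+\frac{3600}{s^2}.$$

**Corollary 3.4.**

1. *Suppose that $\mathrm{MMD}\le\tau$ on $\mathcal C$, and that $\Delta=\mathrm{MMD}(P,Q)-\tau>0$. Then $\mathbb E_\nu[T']\le C\,(\Lambda+\log\log(32/\Delta))/\Delta^2$ for an absolute constant $C$.*
2. *Suppose that $\mathcal X$ is a locally compact separable metric space and that $\mathcal H$ is a dense subspace of $C_0(\mathcal X)$, as for Gaussian kernels on $\mathbb R^d$. Let $\mathcal C$ be a divergence claim. For every $\nu\notin\mathcal C$, we have $I_0(\nu)>0$ and $\mathbb E_\nu[T']<\infty$. Moreover, $\mathbb E_\nu[T']\sim\Lambda/I_0(\nu)$ as $\alpha\to0$.*

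The MMD null is itself a claim. Running $T$ and $T'$ on it at level $\alpha/2$ each gives one test with the guarantees of both Theorem 3.2 and Corollary 3.4(1), with $\Lambda$ increased by $\log2$.

## 4 Lower Bounds

By (2), the coefficient of $\Lambda$ is optimal at every alternative. The next theorem addresses the other terms.

**Theorem 4.1.** *Let $\mathcal X=\mathbb N$ and $K(x,y)=\mathbf 1\{x=y\}$. In parts 1 and 2, $T$ is any level-$\alpha$ test of the MMD null, and $I(\nu)$ is the KL distance to that null.*

1. *If $0<\tau<\sqrt2$, then*
$$\limsup_{I(\nu)\downarrow0}\frac{I(\nu)\,\mathbb E_\nu[T]}{\log\log(1/I(\nu))}\ge1-\alpha.$$
2. *If $0<\tau\le1/2$ and $\Lambda\ge10^{10}/\tau^2$, then some $\nu$ has $I(\nu)\ge1/50$ and*
$$I(\nu)\,\mathbb E_\nu[T]\ge\Lambda+10^{-5}\sqrt\Lambda/\tau.$$
3. *Let $\mathcal C$ be the $(\varepsilon,\delta)$-DP claim with $\delta<1$, and let $\Gamma\ge1$. There is $c>0$ such that the following holds for every small enough $s$ and some $\alpha=\alpha(s)$. For every level-$\alpha$ test $T$ of $\mathcal C$, some $\nu$ has $I_s(\nu)\ge q$ and*
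$$\mathbb E_\nu[T]\ge\Gamma\Lambda/I_s(\nu)+c/s^2.$$

In the range of part 2, the minimax value of $I\,\mathbb E[T]-\Lambda$ over alternatives with $I\ge1/50$ is therefore $\Theta(\sqrt\Lambda/\tau)$. Part 3 shows that the term $s^{-2}$ in Theorem 3.3 cannot be made $o(s^{-2})$, even at the price of a larger leading constant.

## 5 Discussion

For a fixed privacy threshold, the KL distance to the null controls the cost of an MMD audit uniformly over alternatives, with no dependence on dimension.

These results concern sample complexity only. The remainder constants are large, and we do not claim that the tests stop sooner than that of [1] at conventional levels. For finite $\mathcal X$, computing the statistic is a finite-dimensional convex program. In general it requires nonnegativity on all of $\mathcal X$, and we give no running-time bound. Using any feasible bet preserves validity.

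The lower bounds use one kernel, so other kernels may allow smaller remainders. We do not determine the best dependence on $\tau$ when $\Lambda\ll\tau^{-2}$. As in [1], the neighboring datasets are fixed.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Apply $\log x\le x-1$ to $a/(dP/dP')$, and likewise to $b$. For all bounded nonnegative $a,b$ and all $\nu'$, this gives
$$\mathrm{KL}(\nu\|\nu')\ge P\log a+Q\log b+2-P'a-Q'b.\tag{4}$$
Hence no bet in $\mathcal B_r$ has value above $I=I_r(\nu)$.

For the converse, consider the following convex subsets of $\mathcal H^2\times\mathbb R$:
$$U=\{(\mu_{\nu'},t):\nu'\text{ any pair},\ t\ge\mathrm{KL}(\nu\|\nu')\},$$
$$V=\{(\mu_{\nu'}+v,t):\nu'\in\mathcal C,\ \|v\|<r,\ t<I\}.$$
They are disjoint and $V$ is open. So some functional $(m,t)\mapsto\langle g,m\rangle+\kappa t$ is strictly larger at each point of $U$ than at each point of $V$. Since $(\mu_{\bar\nu},\log4)\in U$ and $(\mu_{\bar\nu},-1)\in V$, we have $\kappa>0$, and we normalize $\kappa=1$. With $H=\sup_{\nu'\in\mathcal C}\langle g,\mu_{\nu'}\rangle+r\|g\|$, it follows that
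$$\mathrm{KL}(\nu\|\nu')+P'g_1+Q'g_2\ge I+H\qquad\text{for every pair }\nu'.\tag{5}$$

Let $c_1$ be the smallest $c\ge-\inf g_1$ with $P[1/(c+g_1)]\le1$. It exists by monotone convergence. Put $a=c_1+g_1$. The measure $dP/a$ has mass at most one. If its mass is less than one, minimality of $c_1$ forces $\inf a=0$, and we place the missing mass at a point where $a$ is arbitrarily small. This gives probability measures $P'$ with $\mathrm{KL}(P\|P')\le P\log a$ and with $P'g_1$ arbitrarily close to $1-c_1$.

Construct $b$ in the same way, and put $2z=c_1+c_2+H$. Then $2z\ge\sup(a+b)>0$, and (5) yields
$$P\log a+Q\log b\ge I+2z-2.$$
The bet $(a/z,b/z)$ lies in $\mathcal B_r$ and has value at least $I+2(z-1-\log z)$. Thus $z=1$ and $(a,b)$ is a maximizer.

Finally, $u^2/4\le u+e^{-u}-1$ for $u\le\log2$. Since $P[1/a]\le1$, we get $P\log^2a\le4P\log a$. The same holds for $b$, and the variance bound follows by independence. ∎

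### A.2 Martingales that dominate every bet

Fix a pair $\nu_0=(P_0,Q_0)$. For $h\in\mathcal H^2$, put $a_h=1+h_1-P_0h_1$ and $b_h=1+h_2-Q_0h_2$. The set $\mathcal G=\{h:a_h,b_h\ge0\}$ is closed and convex and contains $0$. On it define
$$F_n(h)=\sum_{t\le n}\log\big(a_h(X_t)b_h(Y_t)\big).$$
By $\log x\le x-1$ and by concavity,
$$F_n(h)\le3n\|h\|,\qquad \rho F_n(h)\le F_n(\rho h)\quad(0<\rho\le1).\tag{6}$$

**Lemma A.1 (Centering).** *Consider a bet with $g\ne0$, and put $p_1=P_0a$ and $p_2=Q_0b$. There is $h\in\mathcal G$ with $\|h\|\le4\|g\|$ and*
$$W_n\le F_n(h)-n(2-p_1-p_2)-\frac{n\|h-g\|^2}{32\|g\|^2}.$$

*Proof.* Let $\sigma_i=\min(1/p_i,4)$ and $h=(\sigma_1g_1,\sigma_2g_2)$. Then $a_h=1+\sigma_1(a-p_1)\ge\sigma_1a$, and likewise $b_h\ge\sigma_2b$. We also have
$$\log\sigma_i\ge1-p_i+(\sigma_i-1)^2/32.$$
For $p_i\ge1/4$, this follows from $\log\sigma-1+1/\sigma=\int_1^\sigma(t-1)t^{-2}dt$. For $p_i<1/4$, it follows from $\log4\ge1+9/32$. To conclude, use $\|h-g\|^2\le\|g\|^2\sum_i(\sigma_i-1)^2$. ∎

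A bet in $\mathcal B_r$ with $g=0$ has $W_n\le0$, so it never causes a rejection.

**Lemma A.2 (Regret).** *Let $0<\gamma<1$, $0<\eta\le\gamma/4$ and $v\in\mathcal H^2$. There is a nonnegative $\mathbb P_{\nu_0}$-martingale $M$ with $M_0=1$ such that, for all $n$ and all $w\in(1-\gamma)\mathcal G$,*
$$F_n(w)\le\log M_n+\frac{\|w-v\|^2}{2\eta}+\frac{6n\eta}\gamma.$$

*Proof.* Let $\kappa=2\eta/\gamma\le1/2$, and let $\Pi$ be the projection onto $(1-\gamma)\mathcal G$. Start from $w_1=\Pi((1-\kappa)v)$. Put $A_t=a_{w_t}(X_t)$ and $B_t=b_{w_t}(Y_t)$, and update
$$\nabla_t=\Big(\frac{\phi(X_t)-\mu_{P_0}}{A_t},\frac{\phi(Y_t)-\mu_{Q_0}}{B_t}\Big),\qquad w_{t+1}=\Pi(w_t+\eta\nabla_t).$$
The factors $A_t$ and $B_t$ are at least $\gamma$. Given the past, they are independent with mean one. So $M_n=\prod_{t\le n}A_tB_t$ is a martingale, and
$$\tfrac\eta2\|\nabla_t\|^2\le2\eta(A_t^{-2}+B_t^{-2})\le\kappa(A_t^{-1}+B_t^{-1}).$$

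Let $w'=(1-\kappa)w$. Since $\Pi$ is nonexpansive, telescoping $\|w_t-w'\|^2$ gives
$$\sum_{t\le n}\Big(\frac{a_{w'}(X_t)}{A_t}+\frac{b_{w'}(Y_t)}{B_t}-2\Big)=\sum_{t\le n}\langle\nabla_t,w'-w_t\rangle\le\frac{\|w-v\|^2}{2\eta}+\sum_{t\le n}\Big(\frac\kappa{A_t}+\frac\kappa{B_t}\Big).$$
Move the last sum to the left, and use $a_{w'}-\kappa=(1-\kappa)a_w$ and $b_{w'}-\kappa=(1-\kappa)b_w$. By $x-1\ge\log x$, the left side is then at least $F_n(w)-\log M_n+2n\log(1-\kappa)$. Finally, $-2\log(1-\kappa)\le3\kappa$. ∎

We apply Lemma A.2 to countable families of triples $(\gamma,\eta,v)$ with weights summing to at most one, omitting triples with $\eta>\gamma/4$. By Ville's inequality, with probability at least $1-\alpha$, every martingale in the family satisfies $\log M_n<\Lambda+\log(1/\text{weight})$ for all $n$. Call this the *good event*.

The weights $\pi_j=1/(2j\log^2(ej))$, $j\ge1$, sum to at most one. If $j,k\ge1$ and $jk\le2\log_2(2n)$, then $jk\le3\log(16n)$ and $\log(ejk)\le3.1\ell_n$. Consequently
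$$\Lambda+\log\frac1{\pi_j}\le\ell_n+2\log\ell_n+4.1,\qquad \Lambda+\log\frac1{\pi_j\pi_k}\le\ell_n+4\log\ell_n+8.\tag{7}$$

### A.3 Proof of Theorem 3.2

*Part 1.* Let $\nu_0\in\mathcal C_r$, and write $\mu_{\nu_0}=\mu_{\nu'}+ru$ with $\nu'\in\mathcal C$ and $\|u\|\le1$. For integers $m\ge4$, $j,k\ge1$ and $0\le i<m$, give weight $\pi_j\pi_k/m^3$ to the triple
$$\gamma=\frac1m,\qquad\eta=\frac{132\cdot2^{-jk}}{r^2},\qquad v=\frac{2z}ru,\quad\text{where }z=2^{-k}\Big(1+\frac im\Big).$$
Suppose that the good event holds and that a bet in $\mathcal B_r$ has $W_n\ge y^2$, where $y=\sqrt{\ell_n}+90/r$. We derive a contradiction. Note that $n\ge y^2/\log4>2$.

*Curvature.* Put $\lambda=\|g\|\in(0,2/r]$. By (3),
$$2-p_1-p_2\ge r(\lambda-\langle g,u\rangle)\ge\frac r{2\lambda}\|g-\lambda u\|^2.$$
Also $1/(32\lambda^2)\ge r/(64\lambda)$, and $x_1^2/2+x_2^2/64\ge(x_1+x_2)^2/66$ for all real $x_1,x_2$. Lemma A.1 therefore gives
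$$W_n\le F_n(h)-\frac{nr}{66\lambda}\|h-\lambda u\|^2.\tag{8}$$
In particular, $y^2\le12n\lambda$ by (6).

*Choice of the triple.* Take $m=\lceil2ry/45\rceil$. Since $ry\ge90$, we have $4\le m\le ry/18$. For this $m$, let $z=2^{-k}(1+i/m)$ be the largest grid value not exceeding $(1-\gamma)r\lambda/2<1$. Consecutive grid values have ratio at most $1+\gamma$, so
$$\rho:=\frac{2z}{r\lambda}\in[1-2\gamma,\,1-\gamma],\qquad v=\rho\lambda u.$$
Moreover, $2^{1-k}>z\ge r\lambda/4\ge ry^2/(48n)\ge1/n$, so $k\le\log_2(2n)$.

Take $j=\lceil(\log_2n)/k\rceil$. Then $\log_2n\le jk\le\log_2n+k\le2\log_2(2n)$, and hence
$$\frac{33\rho\lambda}{nr}=\frac{66z}{nr^2}\le\eta\le\frac{132}{nr^2}.\tag{9}$$
Finally, $nr^2\ge(ry)^2/\log4\ge90\cdot18m/\log4\ge528m$, so $\eta\le\gamma/4$.

*The contradiction.* Multiply (8) by $\rho$, use (6), and apply Lemma A.2 to $w=\rho h$. By (9), the negative term from (8) cancels $\|w-v\|^2/(2\eta)$. This leaves
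$$\rho W_n\le\log M_n+792m/r^2.$$
Now use (7), together with $4\log\ell_n+8\le8\sqrt{\ell_n}$ and $3\log m\le3m/r^2$:
$$\rho W_n<\ell_n+8\sqrt{\ell_n}+795m/r^2\le\ell_n+8\sqrt{\ell_n}+45y/r.$$
On the other hand, $2/m\le45/(ry)$, so
$$\rho W_n\ge y^2-45y/r=y\sqrt{\ell_n}+45y/r\ge\ell_n+90\sqrt{\ell_n}+45y/r.$$
These bounds are incompatible. So $T=\infty$ on the good event.

*Part 2.* The lower bound is (2). For the upper bound, let $W_n$ be the log-wealth of the oracle bet of Lemma 3.1, so that $W_n\le nI_r(\hat\nu_n)$. Write $L=L(I)$. For a fixed $n_0$, put $\bar T=\min(T,n_0)$ and $x=I\,\mathbb E[\bar T]$. We may assume $x\ge L$. Wald's identity and Jensen's inequality give
$$x\le\mathbb E[W_{\bar T-1}]+\log4,\qquad\mathbb E[\ell_{\bar T}]\le\Lambda+\log\log(16x/I)\le L+\log x.\tag{10}$$
The test has not stopped at time $\bar T-1$, so $W_{\bar T-1}\le(\sqrt{\ell_{\bar T}}+90/r)^2$. It follows that $\sqrt x\le\sqrt{L+\log x}+91/r$. Setting $\xi=\sqrt x-\sqrt L$, we obtain
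$$\xi\le\frac{91}r+\frac{\log(\sqrt L+\xi)}{\sqrt L}\le\frac{92}r+\log(1+\xi).$$
The function $\xi-\log(1+\xi)$ is increasing and exceeds $92/r$ at $\xi=100/r$. Hence $\xi\le100/r$. Let $n_0\to\infty$. ∎

### A.4 Proof of Theorem 3.3

*Part 1.* Let $\nu_0\in\mathcal C$. For $m\ge2$ and $j\ge1$, give weight $\pi_j/m^2$ to $(\gamma,\eta,v)=(1/m,2^{-j},0)$. Suppose that the good event holds and that a bet in $\mathcal B_s$ has $(1-N/n)W_n\ge\beta_n$, where $N<n$ and $s=s_N$.

Take $m=\min(\lfloor2n/N\rfloor,\lceil\beta_n\rceil)\ge2$. Either $m\ge n/N$ or $m\ge\beta_n$, so $(1-\gamma)W_n\ge\beta_n-1$. Also $m\le2n/N$, which says that $s\ge16\sqrt{m/n}$.

In Lemma A.1 we have $2-p_1-p_2\ge s\|g\|\ge s\|h\|/4$. With $w=(1-\gamma)h$, (6) gives
$$\beta_n-1\le F_n(w)-ns\|w\|/4\le F_n(w)-4\|w\|\sqrt{nm}.$$
In particular $\|w\|\ge3/n$ by (6), while $\|w\|\le4\|g\|\le8/s$.

Choose $\eta=2^{-j}$ with $\frac14<\eta\sqrt{nm}/\|w\|\le\frac12$. The bounds on $\|w\|$ and $m\le2n$ give $1/(4n^2)\le\eta\le1/(4m)$. So the triple is admissible and $j\le2\log_2(2n)$. Furthermore,
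$$\|w\|^2/(2\eta)+6nm\eta\le4\|w\|\sqrt{nm}.$$
Lemma A.2, (7) and $m\le\beta_n+1\le13\ell_n$ now yield
$$\beta_n-1\le\log M_n<\ell_n+2\log\ell_n+4.1+2\log(13\ell_n)<\beta_n-1,$$
a contradiction.

*Part 2.* Let $I=I_s(\nu)>0$ and $N=\lceil512/s^2\rceil$. Since $s<\sqrt2$, we have $N\le514/s^2$. The oracle bet for $I_s(\nu)$ belongs to $\mathcal B_s\subseteq\mathcal B_{s_N}$. For $1\le n<T'$, its log-wealth therefore satisfies
$$W_n\le\beta_n+Z,\qquad Z=\sup_{t\ge1}\min(1,N/t)\,W_t^+.$$
Apply Doob's $L^2$ inequality to the martingale $(W_t-tI)_{t\le N}$ and to the reverse martingale $(W_t/t-I)_{t\ge N}$. Since $\operatorname{Var}(W_1)\le4I$,
$$\mathbb E[Z]\le NI+8\sqrt{NI}\le2NI+16.$$

Put $x=I\,\mathbb E[\min(T',n_0)]$, and again assume $x\ge L$. Then (10) holds for this stopping time. Using Jensen's inequality and $\log(L+\log x)\le\log L+\log x$, we get
$$x\le x_0+5\log x,\qquad x_0=L+4\log L+2NI+29.$$
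As $5\log x\le x/2+7$, it follows that $x\le3x_0\le102L(1+NI)$. Substituting back gives $x\le L+9\log L+53+7NI$. Let $n_0\to\infty$. ∎

### A.5 Proof of Corollary 3.4

*Part 1.* Take $s=\Delta/\sqrt8$. Every $\nu'\in\mathcal C_s$ has MMD at most $\tau+\Delta/2$. Since $\mathrm{MMD}\le2\,\mathrm{TV}$, this forces $\mathrm{TV}(P,P')+\mathrm{TV}(Q,Q')\ge\Delta/4$. Pinsker's inequality gives $I_s(\nu)\ge\Delta^2/16$. Now apply Theorem 3.3.

*Part 2.* We use the standard facts that $f$-divergences obey data processing and are jointly weakly lower semicontinuous on compact metric spaces.

Let $J=\lim_{s\downarrow0}I_s(\nu)\le I_0(\nu)$. Choose pairs $\nu_j$ and $\nu_j'\in\mathcal C$ with $\mathrm{KL}(\nu\|\nu_j)\le J+1/j$ and $\|\mu_{\nu_j}-\mu_{\nu_j'}\|\le1/j$. Along a subsequence, both converge weakly on the one-point compactification of $\mathcal X$. The limits agree on $\mathcal H$, hence on $C_0(\mathcal X)$, so they are equal.

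By lower semicontinuity, the common limit $\nu^*$ satisfies the divergence constraints and $\mathrm{KL}(\nu\|\nu^*)\le J$. Mapping the point at infinity to a point of $\mathcal X$ preserves both properties. Thus $I_0(\nu)=J$ and the infimum is attained, so it is positive for $\nu\notin\mathcal C$.

Theorem 3.3 now gives $\mathbb E_\nu[T']<\infty$. Letting $\alpha\to0$ and then $s\to0$ gives the asymptotic upper bound, and (2) gives the lower bound. ∎

## B Proofs for Section 4

Here $\mathcal H=\ell^2(\mathbb N)$. Parts 1 and 2 use a common construction. Given $\nu_0=(P_0,Q_0)$ and $f\in\mathcal H$, put $a=1+f-P_0f$ and $b=1-f+Q_0f$. If both are nonnegative, then $\nu=(aP_0,bQ_0)$ is a pair of probability laws, and (4) gives
$$I(\nu)\ge\mathrm{KL}(\nu\|\nu_0)-\big(\tau\|f\|-(P_0-Q_0)f\big).\tag{11}$$

### B.1 Proof of Theorem 4.1, part 1

On $\{1,2\}$, let $P_0=(p,1-p)$ and $Q_0=(1-p,p)$, where $2p-1=\tau/\sqrt2$. This pair has MMD equal to $\tau$. Take $f=t(\mathbf 1_{\{1\}}-\mathbf 1_{\{2\}})$ with $t>0$ small. The bracket in (11) vanishes, so $I(\nu)=\mathrm{KL}(\nu\|\nu_0)\asymp t^2$. For large $k$, choose $\nu_k$ in this family with $I(\nu_k)=1/k!$. Then $\log\log(1/I(\nu_k))\sim\log k$.

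Suppose the statement fails. Then there are $0<c<c'<1$ with $c/c'<1-\alpha$ and $\mathbb E_{\nu_k}[T]\le c\,k!\log k$ for all large $k$. Put $n_k=\lceil c'k!\log k\rceil$. The inequalities of Markov and Pinsker give
$$\mathbb P_{\nu_k}(T>n_k)\le c/c',\qquad\mathbb P_{\nu_k}(T\le n_{k-1})\le\alpha+\sqrt{n_{k-1}/k!}=\alpha+o(1).$$
Under $\nu_k$, the log-likelihood ratio against $\nu_0$ at time $n_k$ has mean $c'\log k+o(1)$ and variance $O(\log k)$. It is therefore at most $\log k$ with probability tending to one. A change of measure gives
$$\mathbb P_{\nu_0}(n_{k-1}<T\le n_k)\ge\frac{1-\alpha-c/c'-o(1)}k.$$
These events are disjoint, but the lower bounds are not summable. This is a contradiction. ∎

### B.2 Proof of Theorem 4.1, part 2

*The null.* Put $\zeta=10^{-3}/(\tau\sqrt\Lambda)$. Then $\zeta\le10^{-8}$ and $\zeta\Lambda\ge100/\tau^2\ge400$. Let $d=\lceil\zeta\Lambda\rceil$ and $k=\lceil1/(4\tau^2)\rceil\le d$. Take disjoint sets $A$ and $D$ of sizes $k$ and $2d$, with uniform laws $U_A$ and $U_D$.

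Regard $\psi=U_A-U_D$ as a vector, and set $\theta=\tau/\|\psi\|$ and $p=(1+\theta)/2$. Since $1/k\le\|\psi\|^2\le2/k$, we have $1/8\le\theta^2\le1/2$ and $p<7/8$. Define
$$P_0=pU_A+(1-p)U_D,\qquad Q_0=(1-p)U_A+pU_D.$$
Then $P_0-Q_0=\theta\psi$, so this pair has MMD equal to $\tau$.

*The alternatives.* Split $D$ into $d$ cells of two points. For $\omega\in\{\pm1\}^d$, let $\chi_\omega$ take the values $(\omega_j,-\omega_j)$ on cell $j$ and vanish off $D$. Construct $\nu_\omega=(P_\omega,Q_\omega)$ from
$$f=t\psi/\|\psi\|^2+\zeta\chi_\omega,\qquad t=(1-\zeta)/p\ge1.$$
On $A\cup D$, this function equals $t\mathbf 1_A+\zeta\chi_\omega$ plus a constant. Therefore:

- on $A$, we have $a=1+t(1-p)$ and $b=\zeta$;
- on $D$, we have $a=\zeta(1+\chi_\omega)$ and $b=1+t(1-p)-\zeta\chi_\omega$.

Elsewhere $f=0$, which lies between its extreme values on $A\cup D$ because $f$ sums to zero. So $a,b\ge0$ everywhere.

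The number $J=\mathrm{KL}(\nu_\omega\|\nu_0)$ does not depend on $\omega$. Since $P_\omega(D)=(1-p)\zeta$ and $P_0(D)=1-p$, Pinsker's inequality gives $J\ge1/40$. The bracket in (11) is
$$\sqrt{t^2\theta^2+2d\zeta^2\tau^2}-t\theta\le3d\zeta^2\tau^2\le6\cdot10^{-6}\zeta.$$
Hence
$$I(\nu_\omega)\ge J(1-\zeta/4000)\ge1/50.\tag{12}$$

*The cost of learning $\omega$.* We may assume that every $\mathbb E_{\nu_\omega}[T]$ is finite. Draw $\omega$ uniformly, and write $\bar{\mathbb P}$ and $\bar{\mathbb E}$ for the mixture. The average divergence of the stopped data from the null decomposes as
$$J\,\bar{\mathbb E}[T]=\mathrm{KL}\big(\bar{\mathbb P}|_{\mathcal F_T}\,\big\|\,\mathbb P_{\nu_0}|_{\mathcal F_T}\big)+\mathrm{MI}(\omega;\mathcal F_T),$$
where MI denotes mutual information. The first term is at least $\Lambda$, by data processing on $\{T<\infty\}$.

Let $V_n$ count the cells visited by $X_1,\dots,X_n$. A visit to cell $j$ reveals $\omega_j$, because $a=0$ where $\chi_\omega=-1$. So the conditional entropy of $\omega$ is at most $(d-\bar{\mathbb E}[V_T])\log2$, and the second term is at least $\bar{\mathbb E}[V_T]\log2$.

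Let $n=\lfloor\Lambda/2\rfloor$. The likelihood ratio of $\nu_\omega$ against the null pair $\bar\nu_\omega$ is at most $4$ per round. Thus $\bar{\mathbb P}(T\le n)\le4^n\alpha\le e^{-0.3\Lambda}$. With $p'=(1-p)\zeta$, we have $np'\le d$, so
$$\bar{\mathbb E}[V_n]=d\big(1-(1-p'/d)^n\big)\ge np'/2\ge\zeta\Lambda/48.$$
It follows that
$$\bar{\mathbb E}[V_T]\ge\bar{\mathbb E}[V_n]-ne^{-0.3\Lambda}\ge\zeta\Lambda/48-1\ge\zeta\Lambda/60.$$
Hence $J\,\bar{\mathbb E}[T]\ge\Lambda(1+\zeta/90)$. By (12), some $\omega$ satisfies
$$I(\nu_\omega)\,\mathbb E_{\nu_\omega}[T]\ge\Lambda(1+\zeta/100)=\Lambda+10^{-5}\sqrt\Lambda/\tau.\qquad∎$$

### B.3 Proof of Theorem 4.1, part 3

Let $d=\lfloor q^2/(9s^2)\rfloor$, and choose $\alpha$ so that $\Lambda=q^2d/(128\Gamma^2)$. With $D$ and $\chi_\omega$ as above, put $\nu_\omega=((1+\chi_\omega)U_D,(1-\chi_\omega)U_D)$.

Let $E=\{\chi_\omega=1\}$, $a=\mathbf 1_E/(1-q)$ and $b=(1-\mathbf 1_E)/(1-q)$. Since $\mathrm{TV}\le1-2q$ on $\mathcal C$, every $\nu'\in\mathcal C_s$ satisfies
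$$P'a+Q'b\le2+s\sqrt{2d}/(1-q)\le2+q.$$
By (4), $I_s(\nu_\omega)\ge-2\log(1-q)-q\ge q$.

Draw $\omega$ uniformly. After $n$ rounds, the likelihood ratio of the mixture against the null pair $(U_D,U_D)$ equals $2^R$, $\bar{\mathbb P}$-almost surely. Here $R$ counts those of the $2n$ draws that land in a previously visited cell. The cells of the draws are independent and uniform, so $\bar{\mathbb E}[R]\le2n^2/d$. Data processing gives
$$\bar{\mathbb P}(T\le n)\,\Lambda\le2n^2/d+\log2.$$
Take $n=\lfloor qd/(32\Gamma)\rfloor$, so that $2n^2/d\le\Lambda/4$. For small $s$, we obtain $\bar{\mathbb P}(T\le n)\le1/2$. Therefore
$$\bar{\mathbb E}[T]\ge\frac{qd}{64\Gamma}=\frac{\Gamma\Lambda}q+\frac{qd}{128\Gamma}.$$
Some $\omega$ attains at least this average, and $d\ge q^2/(18s^2)$ for small $s$. ∎
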